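# ACCELERATED CONVERGENCE TO POSSIBLY SINGULAR L-OPTIMAL DESIGNS ON A FINITE DESIGN SPACE

Claude

*Autonomous unpublished manuscript*

New step lengths are given for the Fedorov procedure for L-optimal designs. The error after $n$ steps is then $O(n^{-1}\log n)$ on every compact design space and $O(n^{-2}\log^2 n)$ on every finite one. On a finite space the logarithm disappears if one point in every $k+1$ is chosen differently, where $k$ is the number of parameters. The optimal design may be singular, nonunique or degenerate. On a finite space, under a rank condition and strict complementarity, Tsay's original procedure with $\gamma=1$ also has error $O(n^{-2})$. Lower bounds show that the exponents are best possible.

## 1. Introduction

Fedorov (1972) constructed L-optimal designs by repeatedly moving mass to the point of steepest descent, with a step length depending on a constant $\gamma>1$. Tsay (1977) admitted $\gamma=1$ and proved convergence without assuming a nonsingular limit, but gave no rate. Wu and Wynn (1978) studied prescribed step lengths, and Atwood (1980) extended convergence in the singular case to other criteria.

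Later work gives the order $1/n$ under boundedness assumptions. See Richtárik (2009) for c-optimality and Ahipaşaoğlu (2015) for A-optimality. The procedure is a case of the Frank–Wolfe method, for which the exponent $1$ cannot in general be improved under line search (Canon and Cullum (1968), Wolfe (1970)). The results closest to ours are those of Bach (2021) and Wirth, Kerdreux and Pokutta (2023), who obtain $O(n^{-2})$ on polytopes with prescribed step lengths. They assume a Lipschitz gradient, strong convexity and a condition of strict complementarity type. Near a singular design the L-criterion need have none of these properties.

We obtain the exponent $2$ for every L-optimality problem on a finite design space, changing only the step lengths. We also show that Tsay's case $\gamma=1$ is special: under two conditions which permit a singular optimum it has error $O(n^{-2})$, whereas in general no $\gamma>1$ gives even $o(n^{-1})$. All comparisons are among procedures which add mass to one point at each step. Methods which also remove mass can be faster; see Ahipaşaoğlu (2015).

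The main tool, Lemma 3, is modelled on the perceptron boundedness theorem of Block and Levin (1970). Harks (2026) uses a theorem of that type to obtain Frank–Wolfe rates for variational inequalities on polytopes. In our setting the inequalities are quadratic, and the inner product changes at every step and may degenerate.

The regression functions $f=(f_1,\dots,f_k)'$ are continuous and linearly independent on a compact set $X$. For a finite measure $\mu$ on $X$, write $|\mu|$ for its mass and $M(\mu)=\int ff'\,d\mu$. We call $\mu$ nonsingular if $M(\mu)$ is, and a design if $|\mu|=1$. The criterion is $L(M^{-1}(\xi))$, where $L(D)=\operatorname{tr}K'DK$ and $K\ne0$ is a $k\times r$ matrix. For singular $M$ it means $\lim_{\varepsilon\downarrow0}L((M+\varepsilon I)^{-1})$. Its minimum over designs is $L^*$. Section 2 contains the theorems and their proofs. Section 3 gives a singular example, and an example showing that the exponent $2$ does not extend to all compact $X$.

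## 2. Results

Put $\phi(x,\xi)=|K'M^{-1}(\xi)f(x)|^2$ and $d(x,\xi)=f'(x)M^{-1}(\xi)f(x)$. Starting from a nonsingular design $\xi_0$, let
$$\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\xi(x_n),\qquad 0\le\alpha_n<1,\tag{2.1}$$
where $\xi(x)$ is the unit mass at $x$. Write
$$L_n=L(M^{-1}(\xi_n)),\qquad d_n=d(x_n,\xi_n),\qquad \delta_n=1-L^*/L_n .$$
Call $x_n$ a *Fedorov point* if it maximizes $\phi(\cdot,\xi_n)$. Call it an *auxiliary point* if it minimizes $d(\cdot,\xi_n)$ on the set $\{x:\phi(x,\xi_n)\ge L_n\}$. This set is nonempty because $\int\phi(x,\xi_n)\,d\xi_n=L_n$. Since $\phi(x,\xi_n)\le L_nd(x,\xi_n)$, both kinds of point have $d_n\ge1$.

The procedure of Fedorov and Tsay uses Fedorov points and
$$\alpha_n=\frac{\varepsilon_n}{\gamma(d_n-1)},\qquad \varepsilon_n=1-\frac{L_n}{\phi(x_n,\xi_n)},\qquad\gamma\ge1.\tag{2.2}$$
It stops if $\xi_n$ is optimal. By Tsay's theorem, $\delta_n$ decreases to $0$. The new step lengths are
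$$\alpha_n=\frac{t_n}{d_n+t_n},\qquad t_0=1,\qquad t_{n+1}=t_n(1-\alpha_n)^{1/3}.\tag{2.3}$$

**THEOREM 1.** *Use the step lengths* (2.3), *and put $\Delta=\log\{\max_\xi\det M(\xi)/\det M(\xi_0)\}$.*

(a) *If every $x_n$ is a Fedorov point, then for $n\ge2$*
$$\delta_n\le\tfrac32t_n\le\tfrac94(\Delta+3k\log n)/n .$$

(b) *If in addition $X$ is finite, then $\delta_n=O(n^{-2}\log^2n)$. If moreover every optimal design is nonsingular, then $\delta_n=O(n^{-2})$.*

(c) *Let $X$ be finite. Let $x_n$ be an auxiliary point when $k+1$ divides $n+1$, and a Fedorov point otherwise. Then $\delta_n=O(n^{-2})$, with no condition on the optimal designs.*

The next theorem involves the usual dual problem. For $k\times r$ matrices put $\langle Y,Z\rangle=\operatorname{tr}Y'Z$, with norm $|\cdot|$, and let $q_x(Y)=|Y'f(x)|^2$. The Cauchy–Schwarz inequality, with a passage to the limit for singular $\mu$, gives the first identity below. The minimax theorem then gives the second:
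$$\frac1{L(M^{-1}(\mu))}=\inf_{\langle K,Y\rangle=1}\int q_x(Y)\,d\mu,\qquad \frac1{L^*}=\min_{\langle K,Y\rangle=1}\max_xq_x(Y).\tag{2.4}$$
Let $Y^*$ attain the last minimum. *Strict complementarity* means that $Y^*$ can be chosen so that $\{x:q_x(Y^*)=1/L^*\}$ is the support of an optimal design.

**THEOREM 2.** *Let $X$ be finite. Suppose that the information matrices of all optimal designs have the same rank, which is at least $2$, and that strict complementarity holds. (The latter is automatic if $r=1$.) Then the procedure* (2.2) *with $\gamma=1$ has $\delta_n=O(n^{-2})$.*

**THEOREM 3.** *Let $X$ be finite. Suppose that no one-point design is optimal, and that some support point of $\xi_0$ supports no optimal design. Then every sequence* (2.1) *has $\limsup n^2\delta_n>0$, whatever its points and step lengths. The procedure* (2.2) *with $\gamma>1$ has $\limsup n\delta_n>0$.*

The proofs need some notation and three lemmas. Rescaling $K$ changes none of the procedures, so we take $L^*=1$. The letters $C,c$ denote positive constants which may change from line to line.

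Let $V=\{Z:\langle K,Z\rangle=0\}$ and $p=\dim V$. The symbol $\perp$ refers to $\langle\cdot,\cdot\rangle$, and complements are taken in $V$. Put $s_x=1-q_x(Y^*)\ge0$, and define $g_x\in V$ by $\langle g_x,Z\rangle=f'(x)Y^*Z'f(x)$ for $Z\in V$. Then $|\langle g_x,Z\rangle|\le|Z'f(x)|$ and
$$1-q_x(Y^*+Z)=s_x-2\langle g_x,Z\rangle-|Z'f(x)|^2.\tag{2.5}$$
The integral of (2.5) with respect to $\mu$ is
$$Q_\mu(Z)=s(\mu)-2\langle g(\mu),Z\rangle-\|Z\|_\mu^2,$$
where $s(\mu)=\int s_x\,d\mu$, $g(\mu)=\int g_x\,d\mu$ and $\|Z\|_\mu^2=\operatorname{tr}Z'M(\mu)Z$. Orthogonality for $\|\cdot\|_\mu$ is called $\mu$-orthogonality. By (2.4),
$$\rho(\mu):=\sup_{Z\in V}Q_\mu(Z)=|\mu|-1/L(M^{-1}(\mu)).$$
Thus $\rho$ is convex and homogeneous, and $\rho(\xi_n)=\delta_n$.

For nonsingular $\mu$ and a subspace $W\subset V$, let $E_\mu(W)$ be the maximum of $Q_\mu$ on $W^\perp$, attained at $Z_\mu(W)$. Then
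$$Q_\mu(Z_\mu(W)+H)=E_\mu(W)-\|H\|_\mu^2\quad(H\in W^\perp),\qquad E_\mu(W)=s(\mu)+\|Z_\mu(W)\|_\mu^2.\tag{2.6}$$
If $W_1\subset W_2$, the derivative of $Q_\mu$ along $W_2^\perp$ vanishes at both maximizers. Hence $H=Z_\mu(W_1)-Z_\mu(W_2)$ satisfies
$$H\text{ is }\mu\text{-orthogonal to }W_2^\perp,\qquad\|H\|_\mu^2=E_\mu(W_1)-E_\mu(W_2).\tag{2.7}$$
Write $Z_\mu=Z_\mu(\{0\})$ and $Y_\mu=Y^*+Z_\mu=M^{-1}(\mu)K/L(M^{-1}(\mu))$.

For a sequence (2.1) put
$$m_n=\prod_{i<n}(1-\alpha_i)^{-1},\qquad\mu_n=m_n\xi_n,\qquad\beta_n=m_{n+1}-m_n,\qquad\rho_n=m_n\delta_n.$$
Then $\mu_{n+1}=\mu_n+\beta_n\xi(x_n)$ and $\rho_n=\rho(\mu_n)$. Finally let $q_n=q_{x_n}(Y_{\mu_n})=\phi(x_n,\xi_n)/L_n^2$. At a Fedorov point $q_n\ge1$ by (2.4), and at an auxiliary point $q_n\ge1-\delta_n$.

**LEMMA 1.** *Let $X$ be finite, and let $\Pi$ be the orthogonal projection onto a subspace $U\subset V$. There is a $C$ such that, for all nonsingular $\mu$, we have $|Y_\mu|\le C$, and $|H|\le C|\Pi H|$ for every $H\in V$ which is $\mu$-orthogonal to $U^\perp$.*

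PROOF. Stewart (1989) and Todd (1990) proved that, if $B$ has full column rank, then $(B'DB)^{-1}B'D$ is bounded over all positive diagonal matrices $D$. By continuity the bound also holds for nonnegative diagonal $D$ with $B'DB$ invertible. Now $Y_\mu$ minimizes $\|\cdot\|_\mu$ on $Y^*+V$, and $H$ minimizes it on $\Pi H+U^\perp$. Each is a least squares problem with a fixed matrix $B$ and weights $\mu(x)$. The right sides depend linearly on $Y^*$ and $\Pi H$ respectively. ∎

**LEMMA 2.** *Let $X$ be finite. The optimal designs form the polytope $\Xi^*=\{\xi:s(\xi)=0,\ g(\xi)=0\}$, and every design satisfies*
$$s(\xi)+|g(\xi)|+\operatorname{dist}(\xi,\Xi^*)\le C\rho(\xi)^{1/2}.$$
*If no one-point design is optimal, every sequence* (2.1) *satisfies $\alpha_n\le C(\delta_n^{1/2}+\delta_{n+1}^{1/2})$.*

PROOF. Evaluating $Q_\xi$ at a small negative multiple of $g(\xi)$ gives $1\ge\rho(\xi)\ge s(\xi)+c|g(\xi)|^2$. Conversely, $s(\xi)=0$ and $g(\xi)=0$ imply $\rho(\xi)=0$. By Hoffman (1952), the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation. This proves the first assertion.

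If no one-point design is optimal, then $s_x+|g_x|\ge c$ for all $x$. The second assertion follows from $\alpha_ns_{x_n}\le s(\xi_{n+1})$ and $\alpha_n|g_{x_n}|\le|g(\xi_n)|+|g(\xi_{n+1})|$. ∎

**LEMMA 3.** *Let $X$ be finite. There are constants $b_0>0$ and $C$ with the following property. Let $0<b\le b_0$, let $\mu_0$ be any nonsingular measure, and let $\mu_{i+1}=\mu_i+\beta_i\xi(x_i)$ with arbitrary $\beta_i\ge0$. If*
$$|Y_{\mu_{i+1}}'f(x_i)|\ge1-b\qquad(0\le i<n),$$
*then $\rho(\mu_n)\le2\rho(\mu_0)+Cb^2|\mu_n|$.*

PROOF. We construct a function $\Psi$ which is close to $\rho$ and almost nonincreasing along the sequence. It involves a number $\Lambda\ge1$, to be chosen at the end. Constants written $C,c,C_1,c_1$ do not depend on $\Lambda$, $b$ or the measures. Those written $C_\Lambda$ may depend on $\Lambda$.

*Step 1. A chain of subspaces.* For $x\in X$ and $1\le j\le r$, let $v_{xj}\in V$ represent the functional sending $Z$ to the $j$th coordinate of $Z'f(x)$. Given a nonsingular $\mu$, give $v_{xj}$ the weight $\omega(x)$, the largest integer power of $2$ not exceeding $\mu(x)$. The weight is $0$ if $\mu(x)=0$.

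List these vectors by decreasing weight, breaking ties in a fixed order, and delete each vector which lies in the span of its predecessors. This leaves a basis $e_1,\dots,e_p$ of $V$ with weights $\sigma_1\ge\dots\ge\sigma_p>0$. Put $U_l=\operatorname{span}(e_1,\dots,e_l)$ and $U_0=\{0\}$. Only finitely many such chains occur. For $H\in V$,
$$\|H\|_\mu^2\le C\sigma_l|H|^2\quad\text{if }H\perp U_{l-1},\tag{2.8}$$
$$\sigma_l|H|^2\le C\|H\|_\mu^2\quad\text{if }H\text{ is }\mu\text{-orthogonal to }U_l^\perp.\tag{2.9}$$
Inequality (2.8) holds because every vector of weight greater than $\sigma_l$ lies in $U_{l-1}$. For (2.9), Lemma 1 gives $|H|\le C\max_{i\le l}|\langle e_i,H\rangle|$, and $\sigma_l\langle e_i,H\rangle^2\le\|H\|_\mu^2$ for $i\le l$.

*Step 2. The function $\Psi$.* Define finite sets $G_p\subset G_{p-1}\subset\dots\subset G_1$, independent of $\mu$, as follows. Start with $G_p=\{g_x:x\in X\}$. To obtain $G_l$, add to $G_{l+1}$ a basis of each intersection $W\cap U$, where $W$ is spanned by a subset of $G_{l+1}$ and $U$ by a subset of the $v_{xj}$.

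Let $\mathcal W_l$ be the family of spans of subsets of $\bigcup_{i\le l}(G_i\cap U_i)$. It depends on $\mu$ only through $U_1,\dots,U_l$. The family $\mathcal W_p$ contains $\{0\}$ and is closed under adjoining any $g_x$. Moreover,
$$W\in\mathcal W_p\quad\text{implies}\quad W\cap U_l\in\mathcal W_l\subset\mathcal W_p.\tag{2.10}$$
This is trivial for $l=0$ and $l=p$. Otherwise write $W=W_1+W_2$, with $W_1\in\mathcal W_l$ and $W_2$ spanned by a subset of $G_{l+1}$. Then $W\cap U_l=W_1+(W_2\cap U_l)$, and the last space has a basis in $G_l\cap U_l$.

For $W\in\mathcal W_p$ define
$$I(W)=\{l:W\cap U_l\ne W\cap U_{l-1}\},\qquad\nu_l(W)=\sum_{i\in I(W),\ i\le l}2^{p-i},$$
$$B_\mu(W)=b^2\sum_{l\in I(W)}\sigma_l\Lambda^{2\nu_l(W)},\qquad\Psi(\mu)=\max_{W\in\mathcal W_p}\{E_\mu(W)+B_\mu(W)\}.$$
Since $E_\mu(W)\le E_\mu(\{0\})=\rho(\mu)$,
$$\rho(\mu)\le\Psi(\mu)\le\rho(\mu)+C_\Lambda b^2|\mu|.\tag{2.11}$$

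*Step 3. The maximizing subspace.* Let $W$ attain the maximum in $\Psi(\mu)$. Put $\hat Z=Z_\mu(W)$ and $\tau=b\Lambda^{\nu_p(W)}$. We claim that
$$|\hat Z-Z_\mu|\le C\tau,\tag{2.12}$$
and that for every $x$,
$$\text{either }\langle g_x,\hat Z\rangle=0\quad\text{or}\quad|\langle g_x,\hat Z\rangle|\ge c_1\Lambda\tau.\tag{2.13}$$

To prove (2.12), put $W_l=W\cap U_l$ and $H_l=Z_\mu(W_l)-Z_\mu(W_{l-1})$. By (2.7), (2.10) and the choice of $W$,
$$\|H_l\|_\mu^2\le E_\mu(W_{l-1})-E_\mu(W)\le B_\mu(W)-B_\mu(W_{l-1})\le p\sigma_l\tau^2.$$
Also $H_l$ is $\mu$-orthogonal to $W_l^\perp\supset U_l^\perp$. Hence $|H_l|\le C\tau$ by (2.9), and summing over $l$ gives (2.12).

To prove (2.13), we may suppose that $g_x\notin W$. Let $W^+$ be spanned by $W$ and $g_x$, and let $l$ be the least index with $g_x\in W+U_l$. The difference $\dim(W^+\cap U_i)-\dim(W\cap U_i)$ is $0$ for $i<l$ and $1$ for $i\ge l$. Hence $l\notin I(W)$ and $I(W^+)=I(W)\cup\{l\}$. Since $2^{p-l}>\sum_{i>l}2^{p-i}$, we have $\nu_l(W^+)\ge\nu_p(W)+1$. No term of $B_\mu$ decreases on passing to $W^+$, so
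$$B_\mu(W^+)-B_\mu(W)\ge\sigma_l\Lambda^2\tau^2.$$

Choose $H\perp W+U_{l-1}$ with $\langle g_x,H\rangle=1$. Only finitely many triples $(g_x,W,U_{l-1})$ occur, so we may take $|H|\le C$. The vector $\hat Z-\langle g_x,\hat Z\rangle H$ is orthogonal to $W^+$. Therefore (2.6) and (2.8) give
$$E_\mu(W)-E_\mu(W^+)\le C\sigma_l\langle g_x,\hat Z\rangle^2.$$
Since $W$ is a maximizer, the last two inequalities imply (2.13).

*Step 4. One addition of mass.* Apply Step 3 to $\mu=\mu_{i+1}$, and put $x=x_i$ and $h_i=1-q_x(Y^*+\hat Z)$. Let $\omega_i$ be the new value of $\omega(x)$ if this value changes at step $i$, and let $\omega_i=0$ otherwise. We claim that
$$\Psi(\mu_{i+1})=Q_{\mu_i}(\hat Z)+\beta_ih_i+B_{\mu_{i+1}}(W)\le\Psi(\mu_i)+\beta_ih_i+C_\Lambda b^2\omega_i.\tag{2.14}$$
If $\omega_i=0$, then $\mathcal W_p$ and $B$ are the same for both measures, and (2.14) is immediate.

Otherwise, the part of the list with weights greater than $\omega_i$ is the same for both measures. Let it contribute $e_1,\dots,e_j$ to the basis. By (2.10), $W\cap U_j$ belongs to the family $\mathcal W_p$ of $\mu_i$. Also $\hat Z\perp W\cap U_j$, and
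$$B_{\mu_{i+1}}(W)\le B_{\mu_i}(W\cap U_j)+C_\Lambda b^2\omega_i.$$
This proves (2.14). For each point the nonzero $\omega_i$ are distinct powers of $2$, so $\sum_i\omega_i\le2|\mu_n|$.

*Step 5. The steps with $h_i>0$.* The hypothesis and (2.12) give $|(Y^*+\hat Z)'f(x)|\ge1-C_1\tau$. Hence $h_i\le2C_1\tau$. Suppose that $\Lambda\ge2C_1/c_1$ and that $b$ is small enough in terms of $\Lambda$. We claim that
$$h_i>0\quad\text{implies}\quad|\hat Z'f(x)|^2\ge c_1\Lambda\tau.\tag{2.15}$$
If $s_x=0$, then $h_i>0$ and (2.5) force $\langle g_x,\hat Z\rangle<0$. By (2.13),
$$|\hat Z'f(x)|^2=-2\langle g_x,\hat Z\rangle-h_i\ge2c_1\Lambda\tau-2C_1\tau\ge c_1\Lambda\tau.$$
If $s_x>0$, then $|\hat Z'f(x)|\ge1-(1-s_x)^{1/2}-C_1\tau$. Since $X$ is finite and $\Lambda\tau\le b\Lambda^{2^p}$, (2.15) again holds for small $b$.

Let $\bar\Psi=\max_{i\le n}\Psi(\mu_i)$. By (2.6), $\mu_{i+1}(x)|\hat Z'f(x)|^2\le\|\hat Z\|_{\mu_{i+1}}^2\le\bar\Psi$. Thus at a step with $h_i>0$,
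$$\mu_{i+1}(x)\le\bar\Psi/(c_1\Lambda\tau).$$
Group these steps according to the pair $(x,\tau)$. There are at most $2^p\operatorname{card}X$ groups. Within a group, $\sum\beta_i$ is at most the mass at $x$ after the last step of the group. So each group contributes at most $2C_1\bar\Psi/(c_1\Lambda)$ to $\sum\beta_ih_i$.

Fix $\Lambda$ so large that these contributions total at most $\bar\Psi/2$, and then fix $b_0$. Summing (2.14) gives $\bar\Psi\le\Psi(\mu_0)+\bar\Psi/2+C_\Lambda b^2|\mu_n|$. The lemma follows from (2.11). ∎

PROOF OF THEOREM 1. The first estimates apply to both kinds of point. From (2.3),
$$t_n=m_n^{-1/3},\qquad m_{n+1}=m_n(1+t_n/d_n)\le2m_n,\qquad\beta_nf'(x_n)M^{-1}(\mu_n)f(x_n)=t_n.$$
Hence $\det M(\mu_{n+1})=(1+t_n)\det M(\mu_n)$. Telescoping the determinants, a device familiar from recursive least squares (Lai and Wei (1982)), we get
$$\tfrac23nt_n\le\sum_{i<n}\log(1+t_i)\le\Delta+k\log m_n=\Delta+3k\log(1/t_n).\tag{2.16}$$
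Treating $t_n\ge1/n$ and $t_n<1/n$ separately gives $t_n\le\frac32(\Delta+3k\log n)/n$ for $n\ge2$. In particular $m_n\to\infty$.

By the rank-one inversion formula, passing from $\mu_n$ to $\mu_{n+1}$ lowers $L(M^{-1})$ by $\beta_n|K'M^{-1}(\mu_n)f(x_n)|^2/(1+t_n)$. It also divides $K'M^{-1}f(x_n)$ by $1+t_n$. Since $t_n/(1+t_n)\le t_{n+1}$, it follows that
$$\rho_{n+1}-\rho_n\le\beta_n\Big(1-\frac{q_n}{1+t_n}\Big)\le\beta_n\{t_{n+1}+(1-q_n)^+\},\tag{2.17}$$
$$|Y_{\mu_{n+1}}'f(x_n)|\ge\frac{q_n^{1/2}}{1+t_n}\ge1-\delta_n-t_n.\tag{2.18}$$
If all points are Fedorov points, (2.17) gives
$$\rho_n\le\delta_0+\int_1^{m_n}u^{-1/3}\,du\le\tfrac32m_n^{2/3}.$$
This proves (a).

In general (2.17) gives $\delta_{n+1}\le(1-\alpha_n)\delta_n+\alpha_nt_{n+1}$ at a Fedorov point, and $\delta_{n+1}\le\delta_n+\alpha_nt_{n+1}$ at an auxiliary point. Also $\sum_{i\ge n}\alpha_it_{i+1}\le\int_{m_n}^\infty u^{-4/3}du=3t_n$. If $F$ is the set of indices at which a Fedorov point is prescribed, then
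$$\delta_j\le\delta_n\prod_{i\in F,\ n\le i<j}(1-\alpha_i)+3t_n\qquad(j\ge n).\tag{2.19}$$

In case (c) put $S_n=\sum_{i<n}\log(1+t_i)$. Then $S_n\ge\log m_n\to\infty$. Since $t_i$ decreases, the auxiliary steps contribute at most $S_n/(k+1)$ to $\log m_n=-\sum_{i<n}\log(1-\alpha_i)$. But $\log m_n\ge(S_n-\Delta)/k$ by (2.16). Hence $\prod_{i\in F}(1-\alpha_i)=0$, and (2.19) shows that $\delta_n\to0$ in this case too.

Now let $X$ be finite. We show that $\delta_n=O(t_n^2)$ in both (b) and (c). Let $n_j$ be the first index with $m_n\ge64^j$, and put $y_j=\rho_{n_j}/64^j$. Since $m_{n_j}\le2\cdot64^j$, we have $\delta_{n_j}\le y_j\le2\delta_{n_j}$, so $y_j\to0$. By (2.18) and (2.19), for large $j$ Lemma 3 applies from time $n_j$ onward with $b=y_j+4^{1-j}$. It gives
$$\delta_n\le\rho_n/64^j\le2y_j+C(y_j^2+16^{-j})\qquad(n_j\le n\le n_{j+1}).\tag{2.20}$$
Taking $n=n_{j+1}$, we find for large $j$ that
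$$y_{j+1}\le y_j/32+C(y_j^2+16^{-j})\le y_j/20+C\,16^{-j}.$$
Thus $y_j=O(16^{-j})$. Since $t_n>4^{-j-1}$ for $n<n_{j+1}$, (2.20) yields $\delta_n=O(t_n^2)$. This proves the first assertion of (b).

Finally, $(1+u)^{1/3}\ge1+u/4$ on $[0,1]$, so
$$1/t_{n+1}-1/t_n\ge1/(4d_n).$$
Hence $t_n=O(1/n)$ whenever $d_n$ is bounded along an arithmetic progression. If every optimal design is nonsingular, then $d_n$ is bounded by Lemma 2 and the compactness of $\Xi^*$. This completes (b).

For (c), every design in the polytope $\Xi^*$ is at least a fixed positive multiple of one of its vertices. So by Lemma 2, for each large $n$ some vertex $\eta$ satisfies $\xi_n\ge c\eta$. By (2.4), $\int q_x(Y_{\mu_n})\,d\eta\ge1$. Some support point $x$ of $\eta$ therefore has $\phi(x,\xi_n)\ge L_n^2\ge L_n$, and it also has $d(x,\xi_n)\le1/\xi_n(x)\le C$. Thus $d_n$ is bounded at the auxiliary steps, and (c) follows. ∎

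For the remaining proofs put $a_n=\alpha_n/(1-\alpha_n)=\beta_n/m_n$. Under (2.2), the inversion formula gives
$$\delta_n-\delta_{n+1}=a_n(1-\delta_{n+1})\Big\{\frac1{(1-\varepsilon_n)(1+\varepsilon_n/\gamma)}-1\Big\}.\tag{2.21}$$

PROOF OF THEOREM 2. Let $T=\{x:s_x=0\}$. If $r=1$, the dual problem is equivalent to the linear program of minimizing $z$ subject to $K'Y=1$ and $\pm f'(x)Y\le z$. By Goldman and Tucker (1956), a solvable linear program has an optimal solution and optimal multipliers which are positive exactly on its active inequalities. Here the multipliers form a design $\eta$ with support $T$ and $g(\eta)=0$. By Lemma 2, strict complementarity holds.

For general $r$, choose $Y^*$ and an optimal $\eta$ with support $T$. We may assume that the procedure never stops. By Tsay's theorem $\delta_n\downarrow0$. No one-point design is optimal, so $\alpha_n\to0$ by Lemma 2.

Every optimal design $\xi^*$ is supported in $T$. By the rank condition, the range of $M(\xi^*)$ is therefore the span of $f(T)$. Also $M(\xi)\ge M(\xi^*)/2$ for $\xi$ near $\xi^*$. Compactness and Lemma 2 show that $d(x,\xi)\le C$ for $x\in T$ whenever $\xi$ is nonsingular and $\rho(\xi)$ is small. For such $\xi$,
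$$|H'f(x)|\le C\|H\|_\xi\qquad(x\in T,\ H\in V).\tag{2.22}$$

Let $W=\operatorname{span}\{g_x:x\in T\}$, and put
$$E_n=E_{\mu_n}(W),\qquad P_n=\rho_n-E_n=\|Z_{\mu_n}-Z_{\mu_n}(W)\|_{\mu_n}^2.$$
By (2.7), Lemma 1 and the relation $\sum_T\eta(x)g_x=0$,
$$|Z_\mu-Z_\mu(W)|\le C\max_{x\in T}|\langle g_x,Z_\mu\rangle|\le C\max_{x\in T}\langle g_x,Z_\mu\rangle.\tag{2.23}$$
Now $q_n\varepsilon_n=q_n-1+\delta_n$, and $1\le q_n\le C$ by Lemma 1. For $x\in T$, (2.5) gives $2\langle g_x,Z_{\mu_n}\rangle\le q_n-1\le C\varepsilon_n$. Hence
$$P_n\le Cm_n\varepsilon_n^2.\tag{2.24}$$
Call step $n$ *inner* if $x_n\in T$ and *outer* otherwise. In what follows $n$ is large.

At an inner step $\langle g_{x_n},Z_{\mu_n}(W)\rangle=0$. So (2.5) and (2.22) give
$$\varepsilon_n\le q_n-1+\delta_n\le C\{(P_n/m_n)^{1/2}+\delta_n\},$$
and the right side tends to $0$. By (2.21) with $\gamma=1$,
$$\rho_{n+1}-\rho_n=\beta_n\delta_n-m_{n+1}(\delta_n-\delta_{n+1})\ge\beta_n(\delta_n-2\varepsilon_n^2).$$
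Also $s(\mu_{n+1})=s(\mu_n)$, and $E_{n+1}\le E_n$ because (2.5) is nonpositive on $W^\perp$. Therefore
$$P_{n+1}\ge P_n+a_n(\rho_n/2-CP_n)\qquad\text{at inner steps.}\tag{2.25}$$

At an outer step consider $\mu=\mu_n+u\xi(x_n)$ for $0\le u\le\beta_n$. By convexity $\rho(\mu)/|\mu|\le\delta_n$. So (2.6), (2.22) and (2.23) give $|Z_\mu-Z_\mu(W)|\le C\delta_n^{1/2}$. The derivative of $\rho(\mu)-E_\mu(W)$ with respect to $u$ is $q_{x_n}(Y^*+Z_\mu(W))-q_{x_n}(Y_\mu)$. Since $Y_\mu$ is bounded,
$$|P_{n+1}-P_n|\le C\beta_n\delta_n^{1/2}.$$
Together with $\rho_{n+1}-\rho_n\le\beta_n\delta_n$, this gives $E_{n+1}-E_n\le C\beta_n\delta_n^{1/2}$. On the other hand, $s(\mu_n)$ increases by at least $c\beta_n$.

The quantity $E_n-s(\mu_n)$ is nonnegative by (2.6). We have shown that it falls by at least $c\beta_n$ at outer steps and does not rise at inner steps. Hence
$$\sum_{\text{outer}}\beta_n<\infty,\qquad\sup_nE_n<\infty.\tag{2.26}$$

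Next we show that $\rho_n\le CP_n$. If $s(\mu_n)=0$ for all $n$, then $g(\mu_n)\in W$, so $E_n=0$ and $\rho_n=P_n$. Otherwise $\rho_n\ge s(\mu_n)\ge c$ for large $n$. Then $m_n=\rho_n/\delta_n\to\infty$, so $\sum_{\text{inner}}a_n=\infty$ by (2.26). For a suitable $\kappa>0$, (2.25) shows that an inner step multiplies $(\kappa-P_n)^+$ by at most $1-Ca_n$. The changes at outer steps are summable. Thus $\liminf P_n\ge\kappa$, and $\rho_n\le CP_n$ because $E_n$ is bounded.

By (2.24) we now have $\varepsilon_n\ge c\delta_n^{1/2}$. At an inner step $d_n\le C$, so (2.21) gives $\delta_n-\delta_{n+1}\ge c\varepsilon_n^3\ge c\delta_n^{3/2}$. Hence $\delta_{n+1}^{-1/2}-\delta_n^{-1/2}\ge c$, and there are at most $C\delta_n^{-1/2}$ inner steps before time $n$. At an outer step $i<n$ with $i$ large,
$$c\delta_n^{1/2}\le\varepsilon_i\le a_id_i\le\beta_i\,d(x_i,\xi_0)\le C\beta_i.$$
By (2.26) there are also at most $C\delta_n^{-1/2}$ outer steps before time $n$. Thus $n\le C\delta_n^{-1/2}$. ∎

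PROOF OF THEOREM 3. As in Canon and Cullum (1968) and Wolfe (1970), we follow the initial mass which the procedure has to remove. Let $x$ support $\xi_0$ but no optimal design. By Lemma 2, $\xi_0(x)/m_n\le\xi_n(x)\le C\delta_n^{1/2}$. Consequently,
$$\alpha_n\to0\ \text{ and }\ \sum_{i<n}\alpha_i=o(\log n)\quad\text{imply}\quad\delta_n\ge n^{-o(1)}.\tag{2.27}$$
If $\delta_n=o(n^{-2})$, then $\alpha_n=o(1/n)$ by Lemma 2, and (2.27) gives a contradiction.

Now consider (2.2) with $\gamma>1$. We first show that $\liminf d_n>1$. Otherwise $d_n\to1$ along a subsequence on which $x_n$ is a fixed point $x$. Put $v_n=K'M^{-1}(\xi_n)f(x)/d_n$. Since $L_n\le\phi(x,\xi_n)\le L_nd_n$ and $L_n\to1$, we have $|v_n|\to1$ and
$$|M^{-1/2}(\xi_n)(K-f(x)v_n')|^2=L_n-\phi(x,\xi_n)/d_n\to0.$$
Thus $K=f(x)v'$ with $|v|=1$, and $q_x(Y)\ge1$ whenever $\langle K,Y\rangle=1$. By (2.4) the one-point design $\xi(x)$ is optimal, contrary to assumption.

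It follows that $\varepsilon_n\ge c\alpha_n$. The braces in (2.21) are at least $(1-1/\gamma)\varepsilon_n$, so $\delta_n-\delta_{n+1}\ge c\alpha_n^2$. If $\delta_n=o(1/n)$, then $\sum_{n\le i<2n}\alpha_i\le C(n\delta_n)^{1/2}\to0$. Again (2.27) gives a contradiction. ∎

REMARK. Except in Theorem 1(a), the constants are not explicit, and they depend on the problem and on $\xi_0$. Theorem 3 concerns the whole sequence and does not exclude faster subsequences. We do not know whether the logarithm in Theorem 1(b) is ever needed, or whether the two conditions of Theorem 2 can be dropped. Some infinite design spaces, such as a cube with first-degree regression, are covered by the following consequence.

**COROLLARY.** *Let $X$ be compact, and suppose that the convex hull of $\{\pm f(x):x\in X\}$ equals that of $\{\pm f(x):x\in X_0\}$ for a finite set $X_0\subset X$. Then Fedorov points can always be chosen in $X_0$. With such a choice,* (2.3) *gives $\delta_n=O(n^{-2}\log^2n)$.*

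PROOF. Both $\phi$ and $q_x$ are even convex functions of $f(x)$, so their maxima are attained in $X_0$. Enlarge $X_0$ to contain the support of a finitely supported design with matrix $M(\xi_0)$. By (2.4), $X_0$ and $X$ have the same $L^*$. Apply Theorem 1(b) to $X_0$. ∎

## 3. Examples

First consider quadratic regression, $f(x)=(1,x,x^2)'$, on a finite subset of $[-1,1]$ containing $\pm1$ and at least one other point. Let $K=(0,1,0)'$, so that the linear coefficient is to be estimated. We may take $Y^*=K$, which gives $s_x=1-x^2$. By Lemma 2 the only optimal design has mass $\frac12$ at each of $\pm1$. It is singular, of rank $2$. Every nonsingular $\xi_0$ has a third support point, so all three theorems apply. From every nonsingular start, the procedure (2.2) has error $O(n^{-2})$ when $\gamma=1$. For each $\gamma>1$ its error is not $o(n^{-1})$.

The second example shows that no choice of step lengths improves the exponent in Theorem 1(a). Let $w(u)=e^{-1/u}$ for $u>0$ and $w(0)=0$, and take
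$$X=\{x:1\le|x|\le\tfrac54\},\qquad f(x)=(1-w(|x|-1),\ x)',\qquad K=(1,0)'.$$
The design with equal masses at $\pm1$ has $M=I$, and $\max_xq_x(K)=1$. So $L^*=1$ and we may take $Y^*=K$. Identifying $V$ with the real line, we have $g_x=xf_1(x)$, $0.9\le|g_x|\le1.25$ and $s_x\ge w(|x|-1)$.

Let $\xi_0$ be nonsingular and not concentrated on $\pm1$. *If the $x_n$ are Fedorov points, then no step lengths $\alpha_n\in[0,1)$ give $\delta_n=O(n^{-1-\zeta})$ with $\zeta>0$.*

Suppose the contrary, and fix $0<\kappa<\zeta$. Put $R_n=g(\xi_n)$. Then $Y_{\xi_n}=(1,y_n)'$ with $y_n=-R_n/\int x^2d\xi_n$, and
$$\delta_n=s(\xi_n)+R_n^2\Big/\int x^2d\xi_n.$$
So $R_n$ and $y_n$ tend to $0$. For large $n$, the number $u=|x_n|-1$ maximizes $u|y_n|-w(u)$ on $[0,\frac14]$. If $y_n\ne0$, then either $u=\frac14$ or $w'(u)=|y_n|$. Since $w\ge c(w')^{1+\kappa}$ on this interval, in all cases
$$s_{x_n}\ge c|R_n|^{1+\kappa}.$$
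Also $\alpha_n/2\le|R_{n+1}-R_n|\le2\alpha_n$ for large $n$.

Put $\lambda=2+\kappa$. Uniform convexity of $|\cdot|^\lambda$ gives $|b|^\lambda\ge|a|^\lambda-\lambda|a|^{\lambda-1}|b-a|+c|b-a|^\lambda$ for real $a,b$. Hence
$$c\alpha_n^\lambda\le|R_{n+1}|^\lambda-|R_n|^\lambda+C\alpha_ns_{x_n},\qquad\alpha_ns_{x_n}=s(\xi_{n+1})-s(\xi_n)+\alpha_ns(\xi_n).$$
On summing from $n$ to infinity, the telescoping terms contribute a nonpositive amount. Thus
$$\sum_{i\ge n}\alpha_i^\lambda\le C\sum_{i\ge n}\alpha_i\delta_i<\infty.$$
Two applications of Hölder's inequality give
$$\sum_{i\ge n}\alpha_i^\lambda\le C\sum_{i\ge n}\delta_i^{\lambda/(\lambda-1)},\qquad\sum_{n\le i<2n}\alpha_i\le Cn^{1-(1+\zeta)/(1+\kappa)}.$$
The last exponent is negative, so $\sum\alpha_i<\infty$. Then $\delta_n\ge s(\xi_0)\prod_{i\ge0}(1-\alpha_i)>0$ for all $n$, which contradicts $\delta_n\to0$.
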